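\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Pd}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\None}{\texttt{None}}

\title{Query-Driven Lifted Reasoning with Optimal Samples,\\ Faster Search, and Non-Treelike Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with an incomplete knowledge base can try to prove a universally quantified query by learning the missing premises from partially observed examples. Ge and Juba gave such a method for treelike resolution proofs of space $s$ over $N$ atoms. As a function of $N$, it uses $O(N^{s-1}\log N)$ examples and $O(N^{3(s-1)}\log N)$ time. Under the same \emph{bounded concealment} assumption, we reduce the time to $N^{s}\cdot O(\log N)^s$ and remove the logarithm from the sample size. We prove that for every fixed $s$ the new sample size is optimal up to a constant factor, and that the exponent of the running time is within one of optimal. We also remove the restriction to treelike proofs. A second algorithm, still faster than theirs, is complete for all resolution proofs of space $s$ and all proofs of asymmetric width $s-1$. It has polynomial cost on instances for which the earlier guarantee is $2^{\Omega(N/\log N)}$.
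\end{abstract}

\section{Introduction}

A proof is useful only if its premises can be trusted, and outside mathematics some of those premises usually come from data. In \emph{query-driven learning}, an agent searches for a proof of a query and adopts, along the way, clauses that its examples do not contradict. The result is an ordinary proof, together with a statistical guarantee for the adopted clauses.

\citet{juba2019} developed this approach for ground formulas, and \citet{ge2026} extended it to universally quantified clauses over an infinite domain. Their main theorem assumes that the query has a space-$s$ treelike resolution proof from the knowledge base and some unknown, perfectly valid clauses. It also assumes that a violated formula is seen to be violated with probability at least $\eta$. With probability $1-\delta$, their algorithm then finds a proof whose learned premises are jointly $(1-\eps)$-valid, using
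\[
m=O\!\left(\frac{N^{s-1}\log N+\log(1/\delta)}{\eta\eps}\right)
\]
examples and $O(N^{2(s-1)}|\varphi|\,m)$ time, where $\varphi$ is the query.\footnote{These are the bounds of their Theorem~2. The running time displayed in their introduction omits a factor $N^{s-1}$.}

This running time is cubic in the size bound for the proof. Moreover, a treelike proof cannot reuse a lemma, so some easy queries require a very large $s$. We therefore ask: \emph{how much data and time does the task really need, and must the proof be a tree?}

\paragraph{Our contribution}
We improve the time, the sample size, and the class of proofs, with no further assumption on the distribution or the masking.
\begin{itemize}
\item For treelike proofs, a randomized algorithm lowers the exponent of the running time from $3(s-1)$ to $s$ and removes the factor $\log N$ from the sample size. For fixed $s$ and $\delta$, its time is nearly linear in the size of its sample, apart from the cost of consulting the knowledge base.
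\item A deterministic algorithm is complete for all proofs of space $s$, treelike or not, and for all proofs of asymmetric width $s-1$. The premises may be arbitrarily wide.
\item A lower bound shows that, for fixed $s$, both algorithms use the optimal number of examples, $\Theta((N^{s-1}+\log(1/\delta))/(\eta\eps))$.
\end{itemize}
The table shows the dependence on $N$ for fixed $s$. Like the earlier bound, it leaves out the cost of matching variables and reading the knowledge base, which Theorem~\ref{thm:main} makes explicit.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Proofs covered & Examples & Time\\
\midrule
\citet{ge2026} & treelike, space $s$ & $N^{s-1}\log N$ & $N^{3s-3}\log N$\\
Theorem~\ref{thm:main}(a) & treelike, space $s$ & $N^{s-1}$ & $N^{s}\log^s N$\\
Theorem~\ref{thm:main}(b) & space $s$, or asymmetric width $s-1$ & $N^{s-1}$ & $N^{2s-1}$\\
Lower bound (Theorem~\ref{thm:lower}) & treelike, space $s$ & $N^{s-1}$ & $N^{s-1}/\log N$\\
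\bottomrule
\end{tabular}
\end{center}

\section{Logical Setting}

\paragraph{Syntax.}
As in \citet{ge2026}, the language is relational and function-free, and its names are the natural numbers. A \emph{$\forall$-clause} is a disjunction of literals with all variables universally quantified, and a CNF is a finite conjunction of $\forall$-clauses. We are given a CNF $\K$, the knowledge base, and a non-tautological $\forall$-clause $\varphi(x_1,\dots,x_k)$, the query.

\paragraph{Semantics.}
A \emph{model} gives a truth value to every ground atom. Quantifiers range over the names.

\subsection{Resolution}

Proofs are written over a \emph{pool}: a given set of $N\ge2$ atoms, built from $x_1,\dots,x_k$ and names, that includes the atoms of $\varphi$. For Ge and Juba, the pool also holds the atoms of $\K$ with their variables renamed to those of the query. These are the atoms on which their search branches, so the size of the pool is the $N$ that enters both analyses. Example~\ref{ex:pool} shows that their completeness statement, like ours, has to be read as concerning proofs over the pool.

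The axioms of a proof from a CNF are the substitution instances of its clauses whose atoms lie in the pool. We write $\K^*$ for these instances of $\K$, and $\|\K\|$ for their total length. The rules are weakening and cut, which derives $A\vee B$ from $A\vee\ell$ and $B\vee\neg\ell$. They treat pool atoms as propositional variables. Each step is sound under every grounding, so a proof establishes its universally quantified conclusion.

\begin{definition}[Space and Asymmetric Width]
A proof of $\psi$ has \emph{space $s$} if it can be presented as a sequence of sets of at most $s$ clauses, called memories, that starts empty and ends with a memory containing $\psi$. Each step either adds one axiom or replaces the memory by propositional consequences of it. A proof of $\psi$ has \emph{asymmetric width $w$} if every cut has a premise with at most $w$ literals outside $\psi$. A proof is \emph{treelike} if each derived line is used at most once.
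\end{definition}

For treelike proofs we count space as Ge and Juba do, by the Horton--Strahler number, so that $s=2$ is unit propagation. Such a proof also has space $s$ in the sense above. Throughout, $w=s-1$ and $1\le w\le N$.

A \emph{term} is a set of pool literals. It is \emph{consistent} if it contains no complementary pair. Negating each literal turns a clause $C$ into a term $\neg C$, and a term $\tau$ into a clause $\neg\tau$. We say that $\tau$ \emph{falsifies} $C$ if $\neg C\subseteq\tau$. A literal is \emph{free} in $\tau$ if neither it nor its negation belongs to $\tau$.

We use binary decision trees that test pool atoms. A leaf has \emph{rank} $0$. A larger tree has rank at most $r$ if both subtrees have rank at most $r$ and one has rank at most $r-1$. Under a consistent term $\pi$, the \emph{term of a node} is $\pi$ together with the literals on the path to that node. The tree is a \emph{search tree for $\pi$ from} a clause set $F$ if every consistent leaf term falsifies a clause of $F$. It remains a search tree when $\pi$ is consistently enlarged. \emph{Pruning} bypasses all tests of atoms that are already assigned. It keeps exactly the consistent leaf terms and does not increase the rank.

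\begin{lemma}[\citealp{kullmann1999,esteban2001,eh1989}]\label{lem:trees}
Let $0\le r\le N$ and $L_r=\sum_{i\le r}\binom Ni$.
\begin{enumerate}
\item For consistent $\pi$, the clause $\neg\pi$ has a space-$(r+1)$ treelike proof from $F$ if and only if $\pi$ has a search tree from $F$ of rank at most $r$. The proof is obtained by labelling each node of the pruned tree with the negation of its term.
\item A pruned tree of rank at most $r$ has at most $L_r$ leaves.
\end{enumerate}
\end{lemma}

Listing nodes in preorder shows that there are at most $(N+1)^{2L_r}$ pruned trees of rank at most $r$. Also, $L_r\le(eN/r)^r$ for $r\ge1$, so for every $C\ge1$,
\begin{equation}\label{eq:L}
C^rL_r\le e^CN^r.
\end{equation}

\section{PAC-semantics}

Models are drawn from an unknown distribution $\Pd$, and learned clauses are judged by the standard of \citet{valiant2000}.

\begin{definition}[PAC Validity]
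A sentence is \emph{$(1-\eps)$-valid} if it holds with probability at least $1-\eps$ under $\Pd$. It is \emph{perfectly valid} if it holds with probability $1$.
\end{definition}

If $\Hy_0$ is $(1-\eps)$-valid and $\K\wedge\Hy_0\models\varphi$, then $[\K\Rightarrow\varphi]$ is $(1-\eps)$-valid. As in the earlier theorem, nothing is assumed about the validity of $\K$ itself.

\section{Observability and Learnability}

\subsection{Observation Model}

An \emph{example} $\rho$ is produced by drawing $M\sim\Pd$ and applying a randomized masking process $\Theta$. The process reveals the values in $M$ of finitely many ground atoms, whose choice may depend on $M$. Examples are independent. An example \emph{falsifies} a CNF if it reveals that all literals of some grounding of one of its clauses are false.

\begin{definition}[View]
For $\vec a\in\mathbb N^k$, the \emph{view} of $\rho$ at $\vec a$ is the consistent term formed by the pool literals that $\rho$ reveals to be true when $\vec x$ is replaced by $\vec a$.
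\end{definition}

Thus $\rho$ falsifies a clause over the pool exactly when one of its views does. Our algorithms receive $\K^*$ and a list $W$ containing the distinct views of each of $m$ examples, and we put $V=|W|/m$. An example mentioning $n$ names has at most $(n+1)^k$ distinct views, and $V=1$ for ground queries. Ge and Juba's algorithm must also search these groundings whenever it tests a clause, although its stated time does not charge for this. We write $W[\tau]$ for the sublist of views containing $\tau$. Time is measured on a unit-cost RAM.

\begin{definition}[Bounded Concealment; \citealp{michael2010,ge2026}]
$\Theta$ is at most \emph{$(1-\eta)$-concealing} for a class of CNFs if every $\Hy$ in the class satisfies $\Pr[\rho\text{ falsifies }\Hy]\ge\eta\Pr[M\not\models\Hy]$.
\end{definition}

Our \emph{standing assumption} is that this holds for CNFs over the pool with at most $L_w$ clauses. It follows from the assumption of Ge and Juba, which covers up to $2(eN/w)^w$ clauses.

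\begin{lemma}\label{lem:discount}
Let $t$ be a positive integer. If a CNF over the pool has at most $tL_w$ clauses and is not $(1-\eps)$-valid, then a random example falsifies it with probability at least $\eta\eps/t$.
\end{lemma}
\begin{proof}
Split it into $t$ groups of at most $L_w$ clauses. Some group is false with probability more than $\eps/t$. Apply the standing assumption to that group.
\end{proof}

\subsection{Sufficient Sample Size}

A union bound over all proofs costs a factor $\log N$. We avoid it by using stable compression \citep{bousquet2020}, in a form that allows some examples to be discarded.

\begin{definition}[Stable Learner]
A deterministic map from sequences of examples to CNFs or \None{} is \emph{$d$-stable} if no input example falsifies its output, and every input has a \emph{core} of at most $d$ examples such that all subsequences containing the core give the same output.
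\end{definition}

\begin{lemma}\label{lem:stable}
Let $\mathcal G$ be a finite family of $d$-stable maps, let $0<\beta\le1$, and draw $m\ge8(d+\ln(|\mathcal G|/\delta))/\beta$ examples. Call a CNF \emph{bad} if a random example falsifies it with probability at least $\beta$. With probability at least $1-\delta$, no map in $\mathcal G$ outputs a bad CNF on any subsequence that omits at most $\beta m/16$ examples.
\end{lemma}
\begin{proof}
Put $\kappa=\lfloor\beta m/16\rfloor$, and let $I\subseteq\{1,\dots,m\}$ be uniformly random and independent of the sample. For $\Phi\in\mathcal G$, let $E_\Phi$ be the event that $\Phi$, run on the examples in $I$, outputs a bad CNF that at most $\kappa$ of the other examples falsify.

Condition on $I$ and its examples, and suppose that the output is bad. The number $Y$ of other examples falsifying it satisfies
\[
\Pr[Y\le\kappa]\le2^\kappa\,\mathbb E[2^{-Y}]\le2^\kappa(1-\beta/2)^{m-|I|}.
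\]
Averaging over $I$ gives $\Pr[E_\Phi]\le2^\kappa(1-\beta/4)^m$.

Now fix a sample on which the conclusion fails, with an offending map $\Phi$ and subsequence. With probability at least $2^{-d-\kappa}$, the set $I$ contains the core of that subsequence and no omitted example. In that case $E_\Phi$ occurs. Hence the conclusion fails with probability at most
$|\mathcal G|\,2^{d+2\kappa}e^{-\beta m/4}\le|\mathcal G|\,e^{d-\beta m/8}\le\delta$.
\end{proof}

\subsection{Necessary Sample Size}

The lower bound of Ge and Juba is $\Omega(\log(1/\delta)/(\eta\eps))$. We determine the dependence on $N$ as well.

\begin{theorem}\label{thm:lower}
Fix $s\ge2$. Let $N$ be sufficiently large, $\eps\le1/64$, $\delta\le1/16$ and $0<\eta\le1$. Consider a learner that draws $m$ examples. Suppose that, whenever the standing assumption holds and $\varphi$ has a space-$s$ treelike proof from $\K$ and a perfectly valid CNF, it outputs with probability at least $1-\delta$ a $(1-\eps)$-valid CNF $\Hy_0$ over the pool that is admissible in one of the following senses.
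\begin{enumerate}
\item[(i)] If admissible means that $\varphi$ has a proof from $\K\wedge\Hy_0$ of space $s$ or of asymmetric width $s-1$, then $m=\Omega_s\big((N^{s-1}+\log(1/\delta))/(\eta\eps)\big)$.
\item[(ii)] If admissible means that $\K\wedge\Hy_0\models\varphi$ and $\Hy_0$ has at most $Z$ clauses, where $2\le Z\le2^{N/13}$, then $m=\Omega_s\big(N^{s-1}/(\eta\eps\log Z)\big)$.
\end{enumerate}
\end{theorem}

The running time bounds both $m$ and $Z$. So (ii) implies that $\Omega_s(N^{s-1}/\log N)$ time is needed, whatever proof system the learner uses.

\begin{proof}
In case (i) put $q=18w$ and $Z=2^{8w}$. In case (ii) put $q=2\lceil\log_2Z\rceil+2$. Either way, $Z2^{-q/2}\le1/2$. Let $n=\lfloor N/(2w)\rfloor$ and $n'=\lfloor N/(6q)\rfloor$.

\medskip\noindent\textbf{(1) The instances.}
All atoms are unary in one variable, which we suppress. They are $Q$, $z_{h,i}$, $y_j$, $a_{j,p}$ and $b_{j,p}$, for $1\le h<w$, $i\le n$, $j\le n'$ and $p\le q$. There are at most $N$ of them, and we pad the pool with atoms that are always false. The query is $Q$, and $\K$ consists of the clauses
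\[
Q\vee\bigvee_i z_{h,i},\qquad Q\vee\bigvee_j y_j,\qquad \neg y_j\vee a_{j,p}\vee b_{j,p}.
\]
A \emph{cell} is a tuple $c=(i_1,\dots,i_{w-1},j)$. There are $\Gamma=n^{w-1}n'=\Omega_s(N^w/q)$ cells. The term $\pi_c$ makes each $z_{h,i_h}$ and $y_j$ true, leaves the $q$ pairs $(a_{j,p},b_{j,p})$ unassigned, and makes everything else false. Let $U_c$ be the set of extensions of $\pi_c$ that give each pair the value $01$ or $10$. These assignments satisfy $\K$ and falsify $Q$. Let $U_{c,p}$ be the distribution obtained by taking a uniform element of $U_c$ and resetting pair $p$ to $00$.

A labelling $f$ of the cells by $\{1,\dots,q\}$ defines a distribution on models in which all names receive the same assignment. With probability $1-\lambda$, where $\lambda=32\eps$, only $Q$ is true. Otherwise we choose a uniform cell $c$ and draw from $U_{c,f(c)}$. With probability $\eta$ the mask reveals all pool atoms at one name, and otherwise it reveals nothing. The standing assumption holds.

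For each cell $c$, the clause $\neg a_{j,f(c)}\vee\bigvee_h\neg z_{h,i_h}$ is perfectly valid, as is its analogue for $b$. These clauses and $\K$ give a search tree for $\neg Q$ of rank at most $w$. For each $h$ in turn, test $z_{h,1},z_{h,2},\dots$ until one is true. Then, for each $j$ in turn, let $c$ be the resulting cell and test $a_{j,f(c)}$, $b_{j,f(c)}$ and $y_j$, stopping at the first true atom. An exhausted scan falsifies a clause of $\K$. So the learner's guarantee applies for every $f$.

\medskip\noindent\textbf{(2) The error in one cell.}
We claim that every admissible $\Hy_0$ and every cell $c$ satisfy
\begin{equation}\label{eq:cell}
\frac1q\sum_{p=1}^q\Pr_{U_{c,p}}[\Hy_0\text{ is false}]\ge\frac14 .
\end{equation}
First, there is a set of at most $Z$ clauses implied by $\Hy_0$ such that each element of $U_c$ falsifies one of them. In case (ii), take $\Hy_0$ itself. In case (i), we use the combinatorial Lemmas~\ref{lem:satout} and~\ref{lem:satcomplete} below. Run $\textsc{Saturate}(\pi_c,w,W)$, where $W$ lists all total assignments satisfying $\Hy_0$. It proves $\neg\pi_c$ from $\K$ and at most $\sum_{i\le w}2^i\binom{2q}i\le(72e)^w\le Z$ learned clauses. No element of $W$ falsifies these, so $\Hy_0$ implies them.

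The clauses that mention more than $q/2$ of the $q$ pairs are together falsified by at most a $Z2^{-q/2}\le1/2$ fraction of $U_c$. Every other element of $U_c$ falsifies a clause that mentions at most $q/2$ pairs. Resetting a random pair leaves that clause false with probability at least $1/2$. This proves~\eqref{eq:cell}.

\medskip\noindent\textbf{(3) Averaging.}
Choose $f$ uniformly. Let $Y\le\lambda$ be the probability that a fresh model comes from a cell and falsifies the output, with $Y=\lambda$ if the output is not admissible. The learner fails whenever $Y>\eps$. Given the sample and the learner's coins, the label of each cell not revealed in the sample is uniform. By~\eqref{eq:cell}, each such cell contributes at least $\lambda/(4\Gamma)$ to the conditional expectation of $Y$.

If $m\le\Gamma/(2\eta\lambda)$, each cell is unrevealed with probability at least $1/2$. Then $\mathbb E[Y]\ge4\eps$, and so $\Pr[Y>\eps]\ge3/32>\delta$. Therefore $m>\Gamma/(64\eta\eps)$.

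Finally, with probability $(1-\eta\lambda)^m\ge e^{-64\eta\eps m}$ no cell is revealed. Given this event, the learner again fails with probability at least $3/32$. Thus $m\ge\ln(3/(32\delta))/(64\eta\eps)$. The two bounds prove the theorem.
\end{proof}

\begin{example}[The Pool Matters]\label{ex:pool}
Ge and Juba argue that cuts on atoms absent from $\K$ can be eliminated. This fails in general. In the construction above take $w=2$, $n=q$, $n'=1$ and $f(i,1)=i$, and move the valid clause $Q\vee\bigvee_iz_{1,i}$ out of $\K$. A space-$3$ treelike proof from $\K$ and perfectly valid clauses still exists. But by~\eqref{eq:cell}, a CNF over the $2q+2$ atoms of $\K$ that yields $Q$ and has at most $2^{q/2-1}$ clauses is false with probability at least $\lambda/4>\eps$.
\end{example}

\section{Query-Driven Algorithms}

Both algorithms end a branch of the search by the same test.

\begin{definition}[Dead Term]
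A term $\tau$ is \emph{refuted} if it is inconsistent or falsifies a clause of $\K^*$. It is \emph{dead} for a list of views $W$ if it is refuted or $W[\tau]$ is empty.
\end{definition}

\paragraph{Searching for general proofs.}
Algorithm~\ref{alg:sat} tries to prove $\neg\pi$ for a consistent term $\pi$. A term is \emph{short} if it is consistent and consists of at most $w$ literals, all free in $\pi$. The algorithm maintains a set $X$ of short terms $u$ for which it has derived the lemma $\neg(\pi\cup u)$. For a short term $t$, let $P_X(t)$ be the result of unit propagation with these lemmas. That is, $P_X(t)$ is the least term containing $\pi\cup t$ such that
\begin{equation}\label{eq:up}
u\in X,\quad \ell\in u,\quad u\setminus\{\ell\}\subseteq P_X(t)\quad\Longrightarrow\quad\neg\ell\in P_X(t).
\end{equation}
As $X$ grows, $P_X(t)$ can only grow.

\begin{algorithm}[ht]
\caption{$\textsc{Saturate}(\pi,w,W)$}\label{alg:sat}
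$X\gets\emptyset$; $\Hy_0\gets\emptyset$\;
\While{the empty term is not in $X$}{
 \lIf{no short $t\notin X$ has $P_X(t)$ dead for $W$}{\Return \None}
 let $t$ be the first such term in a fixed order\;
 \lIf{$P_X(t)$ is not refuted}{add the clause $\neg P_X(t)$ to $\Hy_0$}
 add $t$ to $X$\;
}
\Return $\Hy_0$ and the proof described in Lemma~\ref{lem:satout}\;
\end{algorithm}

\paragraph{Searching for treelike proofs.}
The usual recursion restarts every subproblem each time a literal is decided, and it passes all the relevant data to each one. Algorithm~\ref{alg:solver} keeps its subproblems running and gives each a subsample suited to its rank.

A \emph{solver} has a rank $r\ge1$, a consistent term $\pi$ called its \emph{context}, and an input list of views. Its creator may later enlarge the context, keeping it consistent. The solver is \emph{open} until it \emph{closes} by outputting a tree, after which it does nothing. Given $\gamma>0$, the parameters are
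\begin{gather*}
\gamma_r=\gamma\,6^{r-w},\qquad \Delta=2N(\lceil\log_2N\rceil+1),\qquad h_r=N\ln3+2L_r\ln(N+1),\\
b_r=\left\lceil 8\big(h_r+\ln(2\Delta^w/\delta)\big)/\gamma_r\right\rceil .
\end{gather*}
The \emph{tree of a list} $\Lambda=((\ell_1,T_1),\dots,(\ell_j,T_j))$ tests $\ell_1,\dots,\ell_j$ in order. It continues with $T_i$ at the first true $\ell_i$, and ends in a leaf if none is true. By induction, a solver of rank $r$ outputs a tree of rank at most $r$ with at most $(N+1)^r$ leaves.

\begin{algorithm}[ht]
\caption{$\textsc{Solver}(r,\pi,W)$}\label{alg:solver}
$S\gets b_r$ independent uniform draws from $W$ (empty if $W$ is empty); $\Lambda\gets()$\;
\While{true}{
 $\tau\gets\pi\cup\{\neg\ell:(\ell,T)\in\Lambda\}$\;
 \lIf{$\tau$ is dead for $S$}{close with the tree of $\Lambda$}
 \ForEach{literal $\ell$ free in $\tau$}{
  \eIf{$r=1$}{
   $\ell$ is \emph{settled}, with a one-leaf tree, if $\tau\cup\{\ell\}$ is dead for $S$\;
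  }{
   \eIf{$\ell$ has no child, or $n_\ell>2\,|S[\tau\cup\{\ell\}]|+b_r/N$}{
    $n_\ell\gets|S[\tau\cup\{\ell\}]|$\;
    make a new $\textsc{Solver}(r-1,\tau\cup\{\ell\},S[\tau\cup\{\ell\}])$ the child of $\ell$\;
   }{enlarge the context of the child of $\ell$ to $\tau\cup\{\ell\}$\;}
   $\ell$ is \emph{settled}, with tree $T$, if its child has closed with $T$\;
  }
 }
 \eIf{some free $\ell$ is settled with a tree $T$}{append one such pair $(\ell,T)$ to $\Lambda$\;}{pause, returning control to the caller, until $\pi$ is strictly enlarged\;}
}
\end{algorithm}

For a tree $T$, let $\Hy(\pi,T)$ consist of the clauses $\neg\tau$ for the leaf terms $\tau$ under $\pi$ that are not refuted. Then $T$ is a search tree for $\pi$ from $\K^*\cup\Hy(\pi,T)$. We say that $(\pi,T)$ \emph{loses} a view if the view falsifies a clause of $\Hy(\pi,T)$. Pruning does not change $\Hy(\pi,T)$, and enlarging $\pi$ can only shrink the set of lost views.

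The complete algorithm for treelike proofs, \textsc{FastTree}, has three phases.
\begin{itemize}
\item \textbf{Draft}: Run $\textsc{Solver}(w,\neg\varphi,W)$ with $\gamma=\eta\eps/(16V)$. If it pauses, return \None. Otherwise prune its tree $T$.
\item \textbf{Discard}: Delete every example that has a view lost by $(\neg\varphi,T)$. Let $W'$ list the views of the remaining examples.
\item \textbf{Rebuild}: Replace each maximal subtree of rank at most $1$ by a leaf, and call the result the \emph{skeleton}. At each skeleton leaf, with term $\pi$, attach the tree found by $\textsc{Saturate}(\pi,1,W')$ (see Lemma~\ref{lem:satout}). Return the corresponding treelike proof and its learned clauses.
\end{itemize}
The first phase provides the speed. The last makes most of the proof a stable function of the data, which gives the optimal sample size.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a $\forall$-clause and $\K$ a knowledge base, with a pool of $N$ atoms, and let $2\le s\le N+1$. Suppose that $\Theta$ is at most $(1-\eta)$-concealing for CNFs over the pool with at most $L_{s-1}$ clauses. The following bounds hold with absolute constants.
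\begin{enumerate}
\item[(a)] \textsc{FastTree} uses $m=O\big((N^{s-1}+\log\frac1\delta)/(\eta\eps)\big)$ examples and time
\[
O(\log N)^s\cdot N^{s-1}\left(\frac{V\,(N+\log\frac1\delta)}{\eta\eps}+\|\K\|\right).
\]
Its proofs are treelike and have space $s$.
\item[(b)] $\textsc{Saturate}(\neg\varphi,s-1,W)$ uses $m=O\big((N^{s-1}+2^s\log\frac1\delta)/(\eta\eps)\big)$ examples and time
\[
O\!\left(N^{s-1}\left(\frac{VN\,(N^{s-1}+\log\frac1\delta)}{\eta\eps}+\|\K\|\right)\right).
\]
Its proofs have asymmetric width $s-1$.
\end{enumerate}
With these sample sizes, each algorithm satisfies:
\begin{itemize}
\item (\textbf{soundness}) With probability at least $1-\delta$, it returns either \None{} or a proof of $\varphi$ from $\K\wedge\Hy_0$, where $\Hy_0$ is a $(1-\eps)$-valid CNF with $O(N^{s-1})$ clauses. In particular, if $[\K\Rightarrow\varphi]$ is not $(1-\eps)$-valid, it returns \None{} with that probability.
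\item (\textbf{completeness}) Suppose that $\varphi$ has a proof over the pool from $\K\wedge\Hy$, with $\Hy$ perfectly valid. For (a), let this proof be treelike of space $s$. For (b), let it have space $s$ or asymmetric width $s-1$. Then the algorithm returns a proof with probability $1$.
\end{itemize}
\end{theorem}

We analyze the two procedures and then prove the theorem.

\subsection{Analysis of Saturation}

\begin{lemma}\label{lem:satout}
Let $D$ be the number of short terms.
\begin{enumerate}
\item A successful run of \textsc{Saturate} yields a proof of $\neg\pi$ from $\K^*\cup\Hy_0$ of asymmetric width $w$. Here $|\Hy_0|\le D$, and no view in $W$ falsifies a clause of $\Hy_0$. If $w=1$, it also yields a tree $T$ of rank at most $1$ with $\Hy(\pi,T)=\Hy_0$.
\item The map from examples to $\Hy_0$ or \None{} is $D$-stable.
\item The running time is $O(D(ND+N|W|+\|\K\|))$.
\end{enumerate}
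\end{lemma}
\begin{proof}
(1) When $t$ is selected, we derive $\neg(\pi\cup t)$ as follows. Apply~\eqref{eq:up} one literal at a time, starting from $\pi\cup t$. If a step would create an inconsistency, the current term already falsifies the lemma used in that step. Otherwise we reach $P_X(t)$, which falsifies a clause of $\K^*$ or the new clause of $\Hy_0$. Cut the falsified clause against the lemmas responsible for its propagated literals, latest first. This leaves a subclause of $\neg(\pi\cup t)$, which we weaken. Every cut has a lemma as a premise, and a lemma has at most $w$ literals outside $\neg\pi$. The last lemma is $\neg\pi$.

Each iteration learns at most one clause, and only when no view falsifies it. If $w=1$ and the selected terms are $\{\ell_1\},\dots,\{\ell_j\},\emptyset$, let $T$ test $\ell_1,\dots,\ell_j$ in order and stop at the first true one. Its leaf terms are exactly the successive dead terms $P_X(t)$.

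(2) For each short $t$, consider the last iteration, if any, at which $t\notin X$ and $P_X(t)$ is not dead. Put into the core one example with a view containing that term. Since $P_X(t)$ only grows, this view also contains every earlier value of $P_X(t)$. Now run the algorithm on a subsequence containing the core. By induction on the iterations, the candidates for selection are the same as before. Indeed, a dead term stays dead when views are removed, and every other $P_X(t)$ with $t\notin X$ is contained in a view from the core. So the run and its output are unchanged.

(3) For each $t$, maintain $P_X(t)$ with one counter per lemma and one per clause of $\K^*$. Over the run this costs $O(ND+\|\K\|)$. Also keep a pointer to the first view containing $P_X(t)$. It only moves forward, at total cost $O(N|W|+N)$. Selecting terms costs $O(D)$ per iteration. Each lemma is derived by at most $D$ cuts, each written in time $O(N)$.
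\end{proof}

The next proof adapts the consistency arguments of \citet{atserias2008} and \citet{beyersdorff2013}.

\begin{lemma}\label{lem:satcomplete}
Let $F$ be a set of clauses, none falsified by a view in $W$. Suppose that $\pi$ falsifies a clause $\psi$ that has a proof from $\K^*\cup F$ of asymmetric width $w$ or of space $w+1$. Then $\textsc{Saturate}(\pi,w,W)$ succeeds.
\end{lemma}
\begin{proof}
Suppose it returns \None. For the final $X$, let $\mathcal S=\{P_X(t):t\text{ short},\ t\notin X\}$. This family is nonempty because $\emptyset\notin X$. No member is dead, so each is consistent and falsifies no clause of $\K^*\cup F$. Every member falsifies $\psi$.

\emph{Asymmetric width.} We show by induction that no member of $\mathcal S$ falsifies any line of the proof, which is absurd for the last line. Axioms and weakenings are immediate. Consider a cut of $A\vee\ell$ and $B\vee\neg\ell$, where $A\vee\ell$ has at most $w$ literals outside $\psi$. Suppose that $P\in\mathcal S$ falsifies $A\vee B$. Since $P$ falsifies neither premise, $\ell$ is free in $P$. Hence $u=\neg(A\vee\ell)\setminus\pi$ is a short term containing $\neg\ell$. If $u\notin X$, then $P_X(u)\in\mathcal S$ falsifies $A\vee\ell$, contrary to the induction hypothesis. If $u\in X$, then~\eqref{eq:up} gives $\ell\in P$, although $\ell$ is free.

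\emph{Space.} For each memory we construct a consistent term $g$ of literals free in $\pi$ with two properties: no subset of $g$ is in $X$, and $\pi\cup g$ contains a literal of every non-tautological clause in the memory. This is absurd for the last memory, which contains $\psi$.

Start with $g=\emptyset$. When the memory is replaced by consequences, keep $g$. This works because a non-tautological clause that is true under all total extensions of $\pi\cup g$ shares a literal with it. Before a new axiom $C$ is added, the memory has at most $w$ clauses, so we may shrink $g$ to at most $w$ literals. Then $P_X(g)\in\mathcal S$ does not falsify $C$. Choose $\ell\in C$ with $\neg\ell\notin P_X(g)$. If $\ell\in\pi\cup g$, keep $g$. Otherwise $\ell$ is free in $\pi\cup g$, and we add it to $g$. A subset of the enlarged term lying in $X$ would have to contain $\ell$. By~\eqref{eq:up}, it would then have put $\neg\ell$ into $P_X(g)$, contrary to the choice of $\ell$.
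\end{proof}

\subsection{Analysis of the Solver}

\begin{lemma}\label{lem:solvercomplete}
Let $F$ be a set of clauses, none falsified by a view in $W$. Whenever $\textsc{Solver}(r,\pi,W)$ pauses, its current context has no search tree from $\K^*\cup F$ of rank at most $r$.
\end{lemma}
\begin{proof}
We use induction on $r$. At a pause, $\tau$ is not dead, so it is consistent and falsifies no clause of $\K^*\cup F$. A search tree for the context would also be one for $\tau$, and after pruning it could not be a single leaf. Its root would thus give a literal $\ell$, free in $\tau$, such that $\tau\cup\{\ell\}$ has a search tree of rank at most $r-1$. If $r=1$, this term is dead. If $r>1$, the child of $\ell$ has closed, by induction. In both cases $\ell$ is settled, so the solver does not pause.
\end{proof}

\begin{lemma}\label{lem:solvertime}
A run of $\textsc{Solver}(w,\pi,W)$ creates at most $\Delta^{w-r}$ solvers of rank $r$, and takes time
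\[
O(\log N)^{w+1}\cdot N^w\big((N+\log\tfrac1\delta)/\gamma+\|\K\|\big).
\]
\end{lemma}
\begin{proof}
Initially $n_\ell\le b_r$. A child is replaced only when $n_\ell>b_r/N$, and each replacement more than halves $n_\ell$. So a literal has at most $\lceil\log_2N\rceil+1$ children over time, and a solver has at most $\Delta$.

Consider the work of one solver, excluding its descendants. It appends at most $N$ pairs and is resumed at most $N$ times, so it makes $O(N)$ passes through its loop. It maintains $S[\tau]$ and the counts $|S[\tau\cup\{\ell\}]|$. A new literal of $\tau$ requires one scan of $S[\tau]$, and a deleted view changes at most $N$ counts. This costs $O(Nb_r)$ in total. Creating children costs $O(\Delta b_r)$, since views and trees are passed by pointer. In each pass, one scan of $\K^*$ shows whether $\tau$ is refuted and which terms $\tau\cup\{\ell\}$ are refuted. Inspecting the free literals and forwarding new literals to the children costs $O(N^2)$ overall. As $b_r\ge N$, the solver's own work is $O(b_rN\log N+N\|\K\|)$.

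By~\eqref{eq:L} and $w\le N$, we have $b_r=O(6^{w-r}(N^r\log N+\log\frac1\delta)/\gamma)$. All solvers of rank $r$ therefore take time
\[
O(\log N)^{w-r+2}\cdot N^{w-r+1}\big((N^r+\log\tfrac1\delta)/\gamma+\|\K\|\big).
\]
Summing over $1\le r\le w$ gives the claim.
\end{proof}

The next lemma explains why small subsamples suffice. The subtrees in a list handle disjoint sets of views, so each needs to be accurate only relative to its own set. The replacement rule keeps a child's input comparable in size to that set.

\begin{lemma}\label{lem:solvererror}
With probability at least $1-\delta/2$, the following holds for every solver created in a run of $\textsc{Solver}(w,\pi,W)$. If it has rank $r$ and closes with tree $T$ in context $\pi'$, then $(\pi',T)$ loses at most a $\gamma_r$ fraction of its input list.
\end{lemma}
\begin{proof}
Solvers with empty input satisfy the claim trivially. Call the sample $S$ of any other solver \emph{representative} if every pair $(\pi',T)$, with $T$ of rank at most $r$, that loses more than a $\gamma_r$ fraction of the input loses more than $\gamma_rb_r/2$ elements of $S$. There are at most $3^N(N+1)^{2L_r}=e^{h_r}$ possible sets $\Hy(\pi',T)$. Condition on everything that precedes the creation of the solver. By the Chernoff bound, $S$ fails to be representative with probability at most $e^{h_r-\gamma_rb_r/8}\le\delta/(2\Delta^w)$. At most $\Delta^w$ solvers are created, so with probability at least $1-\delta/2$ all samples are representative. This property covers all contexts at once, so it does not matter that later contexts depend on the samples.

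Assume this event, and argue by induction on $r$. It suffices to show that a closing solver loses at most $\gamma_rb_r/2$ elements of $S$. The final leaf of its list has a dead term and loses none. If $r=1$, the same holds for every leaf.

Let $r>1$. Write $\tau_i$ for the value of $\tau$ when $(\ell_i,T_i)$ was appended, and put $R_i=S[\tau_i\cup\{\ell_i\}]$. These sublists are disjoint, because $\neg\ell_i\in\tau_j$ for $j>i$. The test made in that same pass ensures that the child that produced $T_i$ had input size
\[
n_{\ell_i}\le2|R_i|+b_r/N .
\]
Under the closing context, the term at the root of $T_i$ contains $\tau_i\cup\{\ell_i\}$. That term in turn contains both the initial and the closing context of the child. So an element of $S$ lost within $T_i$ belongs to the child's input and is lost by the child's output. There are at most $N$ pairs in $\Lambda$. By induction, the number of lost elements is at most
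\[
\gamma_{r-1}\sum_i\big(2|R_i|+b_r/N\big)\le3\gamma_{r-1}b_r=\gamma_rb_r/2.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the rebuilding phase always succeeds. No view in $W'$ falsifies a clause of $F=\Hy(\neg\varphi,T)$. At a skeleton leaf with term $\pi$, the removed subtree is a search tree for $\pi$ from $\K^*\cup F$ of rank at most $1$. By Lemmas~\ref{lem:trees} and~\ref{lem:satcomplete}, $\textsc{Saturate}(\pi,1,W')$ succeeds.

By induction on the tree, a subtree of rank at most $r$, for $r\ge1$, has a skeleton of rank at most $r-1$. So the skeleton of $T$ has rank at most $w-1$ and at most $L_{w-1}$ leaves. Attaching trees of rank at most $1$ gives a tree of rank at most $w$. After pruning, Lemma~\ref{lem:trees} turns it into a space-$s$ treelike proof with at most $L_w=O(N^w)$ learned clauses.

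\medskip\noindent\textbf{(1) Soundness.}
For (a), put $d=(2N+1)L_{w-1}=O(N^w)$ and $m=\lceil8(2d+\ln(2/\delta))/(\eta\eps)\rceil$. Each pruned tree of rank at most $w-1$ defines a map on sequences of examples. The map runs $\textsc{Saturate}(\pi,1,\cdot)$ at each leaf term $\pi$ and returns all learned clauses, or \None{} if some run fails. Taking the union of the cores from Lemma~\ref{lem:satout} shows that it is $d$-stable. The family $\mathcal G$ of these maps does not depend on the sample, and $\ln|\mathcal G|\le2L_{w-1}\ln(N+1)\le d$.

By Lemma~\ref{lem:solvererror}, with probability at least $1-\delta/2$ at most $\gamma|W|=\eta\eps m/16$ examples are discarded. The CNF $\Hy_0$ is the output of a map in $\mathcal G$ on the remaining examples. Apply Lemma~\ref{lem:stable} with $\beta=\eta\eps$ and failure probability $\delta/2$. With probability at least $1-\delta$ overall, any returned $\Hy_0$ is falsified by a random example with probability less than $\eta\eps$. By Lemma~\ref{lem:discount}, it is $(1-\eps)$-valid.

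For (b), put $D=2^wL_w$, an upper bound on the number of short terms. Let $\beta=\eta\eps/2^w$ and $m=\lceil8(D+\ln(1/\delta))/\beta\rceil$. By~\eqref{eq:L}, $2^wD=O(N^w)$, so $m$ and $|\Hy_0|$ are as stated. The algorithm is a single $D$-stable map. Lemma~\ref{lem:stable}, followed by Lemma~\ref{lem:discount} with $t=2^w$, gives the claim.

\medskip\noindent\textbf{(2) Completeness.}
Let $F$ be the set of instances of $\Hy$ over the pool. With probability $1$, all sampled models satisfy $\Hy$, and then no view falsifies a clause of $F$. For (a), Lemmas~\ref{lem:trees} and~\ref{lem:solvercomplete} show that the draft closes, and we have seen that rebuilding succeeds. For (b), apply Lemma~\ref{lem:satcomplete} with $\psi=\varphi$.

\medskip\noindent\textbf{(3) Running time.}
For (a), Lemma~\ref{lem:solvertime} bounds the draft, since $1/\gamma=16V/(\eta\eps)$. The tree has at most $(N+1)^w=O(N^w)$ leaves. Pruning it, finding its refuted leaves and routing each view down it takes time $O(N^w(N+\|\K\|)+N|W|)$. The call $\textsc{Saturate}(\pi,1,W')$ depends only on $W'[\pi]$, and these lists are disjoint for different skeleton leaves. In this call $P_X(t)=P_X(\emptyset)\cup t$. So the counters used by a rank-$1$ solver implement it in time $O(N(|W'[\pi]|+N+\|\K\|))$. Summed over the leaves, this is again $O(N^w(N+\|\K\|)+N|W|)$, which is within the stated bound because $|W|=Vm$.

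For (b), substitute $|W|=Vm\ge D$ into Lemma~\ref{lem:satout}(3) and use $2^wD=O(N^w)$.
\end{proof}

\begin{example}[An Exponential Gap]
\citet{bensasson2004} give unsatisfiable pebbling formulas with $\Theta(N)$ variables and clauses that have refutations of constant width, but whose treelike refutations have size $2^{\Omega(N/\log N)}$. Regard their variables as unary atoms. Let $\Hy$ consist of the source clauses, which contain only positive literals. Let $\K$ consist of the other clauses, each extended by the query $Q(x)$. Let $\Pd$ give all names one uniformly random assignment satisfying $\Hy$.

The knowledge base alone does not imply the query, and every perfectly valid clause over the pool is a tautology or a weakening of a source clause. Hence the hypothesis of Ge and Juba's theorem holds only if $N^{s-1}\ge2^{\Omega(N/\log N)}$. Theorem~\ref{thm:main}(b) applies with constant $s$, and so uses polynomial time and data.
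\end{example}

The solver also speeds up the classical problem behind treelike search. The learner of \citet{eh1989} for decision trees of rank $r$ spends $O((N+1)^{2r})$ time per example, on roughly $N^r/\eps$ examples.

\begin{corollary}
Decision trees of rank $r\ge1$ on $N$ Boolean variables are PAC-learnable by trees of rank at most $r$, under every distribution, in time $O(\log N)^{r+1}N^r(N+\log\frac1\delta)/\eps$.
\end{corollary}
\begin{proof}
Run the solver with $w=r$, $\gamma=\eps$ and empty context, taking labelled examples as views. The root draws its sample from the distribution itself. Call a term dead if all sampled examples containing it share a label, and write such a label on its leaf. Call an example lost if it contains the term of a leaf with the other label. Keep the counts separately for each label, and replace $\ln(N+1)$ by $\ln(N+2)$ in $h_r$ to count labelled trees. The proof of Lemma~\ref{lem:solvercomplete}, with the target tree in place of a search tree, shows that the root closes. The proofs of Lemmas~\ref{lem:solvertime} and~\ref{lem:solvererror} are unchanged.
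\end{proof}

\subsection{Choosing the Space Bound}

When $s$ is unknown, one can try $s=2,3,\dots$ with failure probability $\delta/2^{s-1}$ at stage $s$, provided the concealment assumption holds at each stage.

For \textsc{Saturate}, a bound on the length of an arbitrary proof also determines a suitable $s$. By a result of \citet{kullmann1999}, a clause set on $N$ variables with a resolution refutation of $R$ lines has one of asymmetric width at most $\sqrt{8N\ln R}$ \citep[Section~2.5]{beyersdorff2013}. Apply this after setting the literals of $\varphi$ to false, and then restore those literals. Theorem~\ref{thm:main}(b) is thus complete for \emph{all} resolution proofs over the pool with $R$ lines, at a cost whose dependence on $N$ and $R$ is $2^{O(\sqrt{N\log R}\,\log N)}$.

\section{Related Work}

Learning to reason originates with \citet{khardon1997}. The closest results to ours are Theorem~2 of \citet{ge2026} and its propositional predecessor in \citet{juba2019}, from which we take the task and the strategy of adopting uncontradicted clauses. That strategy rests on the notion of concealment of \citet{michael2010}. Implicit learning handles bounded-width resolution \citep{juba2012} and several first-order settings \citep{belle2019,ge2026b}. Those methods require the premises to be witnessed in the examples, and they do not return them.

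\paragraph{Proof search.}
Asymmetric width comes from \citet{kleine1993} and \citet{kullmann1999}, and saturating with short lemmas is the standard way to search for such proofs when all axioms are known. \citet{beyersdorff2013} bound asymmetric width by semantic space. What we add is that this search can discover wide premises from masked data, and that one example per short term determines its entire run. Keeping failed-literal subproblems alive is the idea behind the optimal singleton arc consistency algorithm of \citet{bessiere2005}. That idea alone would still process the whole sample in about $N^{s-1}$ subproblems. Our further saving comes from recursive subsampling and the replacement rule.

\paragraph{Decision trees.}
Rank and the basic recursion are due to \citet{eh1989}. \citet{simon1995} learns trees of rank $r$ with about $N^{2r}$ equivalence queries. We know of no earlier learner for this class whose time is nearly linear in its sample size.

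\paragraph{Sample complexity.}
Lemma~\ref{lem:stable} is a variant of the stable compression bound of \citet{bousquet2020}, and is related to the sampling-and-discarding bounds of \citet{campi2011}. Its proof follows the random-subset method of \citet{clarkson1989}. The averaging over rare cells in Theorem~\ref{thm:lower} follows \citet{ehkv1989}.

\section{Conclusion and Future Work}

For every fixed space bound, we have determined the number of examples needed for query-driven lifted reasoning up to a constant factor, and the exponent of its running time to within one. The same amount of data suffices for proofs that reuse lemmas.

Three questions remain. First, for non-treelike proofs there is a gap between our $N^{2s-1}$ running time and the lower bound. Our subsampling argument needs the disjoint branches of a tree. Second, listing views can take time exponential in the number of query variables, and it would be useful to avoid this for structured queries. Third, completeness still requires perfectly valid premises, so the question of Ge and Juba about imperfect premises remains open.

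\end{document}
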